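\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{On the Semiseparability of Non-Causal\\ Simulation-Induced Kernels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-causal simulation-induced (NCSI) kernel of Fang and Chen is built from a stable non-causal state-space model and a sequence of weights. Their main structural theorem states that, if the causal state matrix is non-singular, the kernel is semiseparable plus diagonal, with rank at most the model order. In this paper, we derive this theorem from one identity between four real numbers and the convergence of two geometrically decaying series. The same identity gives the diagonal term exactly, and hence their sufficient condition for semiseparability without a diagonal term. Under the same non-singularity assumption, we show that this condition is also necessary whenever infinitely many weights are nonzero.
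\end{abstract}

\section{Introduction}

Kernel-based regularization estimates an impulse response in a reproducing kernel Hilbert space (RKHS), whose kernel expresses what is known about the system in advance, see the survey \cite{PDCDL14}. The kernel also affects the cost of the estimation. For instance, the causal simulation-induced kernels of \cite{Chen18} were shown in \cite{CA21} to have a semiseparable structure that fast algorithms can exploit. A recent treatment of kernels induced by causal stochastic differential equations is given in \cite{PCCKA26}.

Kernels for non-causal systems were developed in \cite{BO20} for inverse model control. Fang and Chen \cite{FC23} then introduced the non-causal simulation-induced (NCSI) kernel and proved two theorems about it. The first, on stability, follows from a short estimate. The second, \cite[Theorem 3.2]{FC23}, is the main one: if the causal state matrix is non-singular, then the kernel is semiseparable plus diagonal. Its proof divides the series defining the kernel into five ranges and reassembles them through six auxiliary functions, two of which have three cases each. A second calculation deals with the diagonal.

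The theorem belongs to a family of results saying that structured ranks add under matrix multiplication. For the ranks of the off-diagonal blocks of finite matrices this is classical \cite{EG99}, but such rank bounds are weaker than the generator representation required here, see \cite{VVM08}. For generator representations, the closest result known to us is that of Iserles \cite[Lemma 3.2 and Theorem 3.3]{Iserles25}. It concerns finite and one-sided infinite matrices, the latter under a convergence condition, and it is also proved by expanding and regrouping five ranges.

In this paper, we avoid that calculation. Compared with \cite{FC23}, the contributions are as follows:
\begin{enumerate}
\item[(i)] for a non-singular causal state matrix, we prove the semiseparability theorem and its corollary together, with the same rank bound, by summing one elementary identity; the proof uses no result on structured matrices, and the weights need only be bounded;
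\item[(ii)] in the same setting, we prove the converse of the corollary when infinitely many weights are nonzero;
\item[(iii)] for a singular causal state matrix, we show that the same argument gives a generator representation outside a band.
\end{enumerate}

Section \ref{se:background} recalls the kernel and states the problem. Section \ref{se:structure} presents the results and relates the argument to earlier ones, and Section \ref{se:conclusion} concludes. All proofs are in the appendix.

\section{Background and Problem Statement}\label{se:background}

We collect the definitions of \cite{FC23} that are needed and then state what is to be proved.

\subsection{The NCSI Kernel}

The nominal model is the real single-input single-output system
\[
G_0(q)=D+C_c(qI-A_c)^{-1}B_c+C_a(qI-A_a)^{-1}B_a,
\]
where $A_c\in\R^{p_c\times p_c}$ belongs to the causal part and $A_a\in\R^{p_a\times p_a}$ to the anti-causal part. Its order is $p=p_c+p_a$. The uncertainty is described by real weights $\{b(t)\}_{t\in\Z}$.

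\begin{Assumption}\label{as:model}
The eigenvalues of $A_c$ have modulus less than one, those of $A_a$ have modulus greater than one, and $b$ is bounded.
\end{Assumption}

This covers the setting of \cite{FC23}, where $b\in\ell_1(\Z)$. The non-causal impulse response of $G_0(q)$ is
\begin{equation}\label{eq:g0}
g_0(t)=\begin{cases}
C_cA_c^{t-1}B_c, & t\ge 1,\\
D-C_aA_a^{-1}B_a, & t=0,\\
-C_aA_a^{t-1}B_a, & t\le -1,
\end{cases}
\end{equation}
and the NCSI kernel is
\begin{equation}\label{eq:kernel}
k(t,s)=\sum_{i\in\Z} b^2(i)\,g_0(t-i)\,g_0(s-i),\qquad t,s\in\Z.
\end{equation}
Under Assumption \ref{as:model}, $A_c^n$ and $A_a^{-n}$ decay geometrically as $n\to+\infty$. Hence $g_0\in\ell_1(\Z)$, and \eqref{eq:kernel} converges absolutely. The kernel is symmetric and positive semidefinite, because each summand is.

\subsection{Semiseparable Kernels}

\begin{Definition}[{\cite[Definition 3.1]{FC23}, in vector form}]\label{de:ss}
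A symmetric positive semidefinite kernel $k$ on $\Z$ is \emph{extended $m$-semiseparable plus diagonal} if there are functions $\mu,\nu:\Z\to\R^m$, called generators, with
\[
k(t,s)=\mu(t)^T\nu(s)\quad\text{for all } t>s.
\]
It is \emph{extended $m$-semiseparable} if the generators can be chosen so that this holds for all $t\ge s$.
\end{Definition}

In both cases, the values for $t<s$ are determined by symmetry.

\subsection{Problem Statement}

For non-singular $A_c$, we seek a short proof of the following statements, which are Theorem 3.2 and Corollary 3.1 of \cite{FC23}:
\begin{itemize}
\item[1)] the kernel \eqref{eq:kernel} is extended $\bar p$-semiseparable plus diagonal for some $\bar p\le p$;
\item[2)] it is extended $\bar p$-semiseparable if $D=0$ or $D-C_aA_a^{-1}B_a=C_cA_c^{-1}B_c$.
\end{itemize}

\section{Structure of the NCSI Kernel}\label{se:structure}

\subsection{Stability}

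A kernel is called stable if its RKHS is contained in $\ell_1(\Z)$. We record the following fact so that both theorems of \cite{FC23} are covered. It is not used later.

\begin{Proposition}\label{pr:stable}
For any $g_0\in\ell_1(\Z)$ and $b\in\ell_2(\Z)$, the kernel \eqref{eq:kernel} is stable.
\end{Proposition}

Since $\ell_1(\Z)\subset\ell_2(\Z)$, this contains \cite[Theorem 3.1]{FC23}. The proof given there is already short and also works for $b\in\ell_2(\Z)$, so we claim no novelty for this part.

\subsection{Semiseparability}

We first describe the idea. When $A_c$ is non-singular, both exponential formulas in \eqref{eq:g0} make sense on the whole time axis:
\begin{equation}\label{eq:branches}
g_c(t)=C_cA_c^{t-1}B_c,\qquad g_a(t)=-C_aA_a^{t-1}B_a,\qquad t\in\Z.
\end{equation}
If $t>s$, then every integer $i$ satisfies $i<t$ or $i>s$, and therefore
\begin{equation}\label{eq:idea}
\bigl[g_0(t-i)-g_c(t-i)\bigr]\,\bigl[g_0(s-i)-g_a(s-i)\bigr]=0.
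\end{equation}
Multiplying out writes $g_0(t-i)g_0(s-i)$ in terms that contain $g_c(t-i)$ or $g_a(s-i)$, and these two functions separate their variables. For $t=s$, equation \eqref{eq:idea} can fail only at $i=t$, where its left-hand side is
\begin{equation}\label{eq:Delta}
\Delta=\bigl[g_0(0)-g_c(0)\bigr]\bigl[g_0(0)-g_a(0)\bigr]
=\bigl(D-C_aA_a^{-1}B_a-C_cA_c^{-1}B_c\bigr)D.
\end{equation}
This leads to the main result, in which $\delta_{t,s}$ is the Kronecker delta.

\begin{Theorem}\label{th:main}
Suppose that Assumption \ref{as:model} holds and that $A_c$ is non-singular. Then there are $\mu,\nu:\Z\to\R^p$ such that the kernel \eqref{eq:kernel} satisfies
\begin{equation}\label{eq:main}
k(t,s)=\mu(t)^T\nu(s)+\Delta\,b^2(t)\,\delta_{t,s}\qquad\text{for all } t\ge s.
\end{equation}
In particular, $k$ is extended $p$-semiseparable plus diagonal, and it is extended $p$-semiseparable if $\Delta=0$.
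\end{Theorem}

By \eqref{eq:Delta}, $\Delta=0$ is exactly the condition in statement 2). Thus Theorem \ref{th:main} contains both 1) and 2), with $\bar p=p$. Formula \eqref{eq:main} also shows when no other choice of generators can remove the diagonal term.

\begin{Corollary}\label{co:converse}
Under the assumptions of Theorem \ref{th:main}, suppose that $b(t)\neq0$ for infinitely many $t$. Then $k$ is extended $m$-semiseparable for some finite $m$ if and only if $\Delta=0$.
\end{Corollary}

Since $\Delta=G_0(0)G_0(\infty)$, the condition says that the nominal model vanishes at the origin or at infinity.

\begin{Example}\label{ex:fo}
The first order NCSI kernel of \cite{FC23} has $g_c(t)=c_ca_c^t$, $g_a(t)=c_aa_a^{-t}$ and $g_0(0)=c_0$. Let $0<|a_c|,|a_a|<1$. Then $\Delta=(c_0-c_c)(c_0-c_a)$. For bounded weights with infinite support, the kernel is therefore extended $2$-semiseparable precisely when $c_0=c_c$ or $c_0=c_a$.
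\end{Example}

\begin{Remark}\label{re:cutoff}
The terms obtained from \eqref{eq:idea} cannot always be summed separately. For instance, take $g_c(t)=8^{-t}$, $g_a(t)=2^t$ and $b(t)=2^{-|t|}$. Then $b^2(i)g_c(-i)g_a(-i)=1$ for all $i>0$. The proof therefore assigns the cross term $g_c(t-i)g_a(s-i)$ to $\nu$ when $i>0$ and to $\mu$ when $i\le0$. In each case it cancels the tail that might diverge.
\end{Remark}

\begin{Remark}
Two ingredients come from earlier work. First, regarding a matrix with generators as a low-rank matrix plus a triangular one is standard, see, e.g., \cite{VVM08}. From this viewpoint, \eqref{eq:idea} and \eqref{eq:Delta} are the familiar rule for multiplying two upper triangular matrices. Second, the origin already serves as a reference point for the partial sums in \cite{FC23}. In fact, when written out range by range, our generators are those of \cite{FC23}, up to the choice of factorizations of $g_c$ and $g_a$. The simplification lies in obtaining and verifying them, together with the diagonal, from a single identity.
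\end{Remark}

\subsection{Singular Causal State Matrix}

The case of singular $A_c$ is mentioned but not worked out in \cite[Remark 3.4]{FC23}. The same proof applies, with a band in place of the diagonal.

\begin{Corollary}\label{co:singular}
Suppose that Assumption \ref{as:model} holds and that zero is an eigenvalue of $A_c$, with algebraic multiplicity $p_0$ and largest Jordan block of size $r$. Then there are $\mu,\nu:\Z\to\R^{p-p_0}$ such that $k(t,s)=\mu(t)^T\nu(s)$ whenever $t-s>r$.
\end{Corollary}

\section{Conclusion}\label{se:conclusion}

For a non-singular causal state matrix, the semiseparable plus diagonal structure of the NCSI kernel comes from the vanishing product \eqref{eq:idea}. This observation proves the theorem of Fang and Chen and its corollary in one step, and it identifies the diagonal term as $G_0(0)G_0(\infty)b^2(t)$. It also leads to the converse of the corollary for weights with infinite support, and to a representation outside a band in the singular case.

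\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition \ref{pr:stable}}

We use the following standard fact \cite[Theorem 4.21]{SC08}: if $k(t,s)=\langle\phi_t,\phi_s\rangle$ for vectors $\phi_t$ in a real Hilbert space $H$, then the RKHS of $k$ consists of the functions $t\mapsto\langle w,\phi_t\rangle$ with $w\in H$. Take $H=\ell_2(\Z)$ and $\phi_t(i)=b(i)g_0(t-i)$. Every member of the RKHS is then a convolution $g_0*(bw)$, and
\[
\|g_0*(bw)\|_1\le\|g_0\|_1\|bw\|_1\le\|g_0\|_1\|b\|_2\|w\|_2<\infty. \tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}

Let $\one_{i>0}$ and $\one_{i\le0}$ denote indicators. With $g_c,g_a$ as in \eqref{eq:branches}, define
\begin{align*}
\beta(s)&=\sum_{i\in\Z}b^2(i)\bigl[g_0(s-i)-\one_{i>0}\,g_a(s-i)\bigr]A_c^{-i}B_c\in\R^{p_c},\\
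\alpha(t)&=\sum_{i\in\Z}b^2(i)\bigl[g_0(t-i)-\one_{i\le0}\,g_c(t-i)\bigr]A_a^{-i}B_a\in\R^{p_a}.
\end{align*}
Both series converge absolutely. In the first, the terms with $i>\max\{0,s\}$ vanish, and those with $i\le0$ are bounded multiples of the geometrically decaying vectors $A_c^{|i|}B_c$. In the second, the terms with $i<\min\{1,t\}$ vanish, and those with $i>0$ are bounded multiples of the geometrically decaying vectors $A_a^{-i}B_a$.

Since $\one_{i>0}+\one_{i\le0}=1$, any real numbers $x,y,c,a$ satisfy
\begin{equation}\label{eq:identity}
xy=c\,(y-\one_{i>0}\,a)+a\,(x-\one_{i\le0}\,c)+(x-c)(y-a).
\end{equation}
Fix $t\ge s$ and take
\begin{align*}
x&=g_0(t-i), & c&=g_c(t-i)=C_cA_c^{t-1}\,A_c^{-i}B_c,\\
y&=g_0(s-i), & a&=g_a(s-i)=-C_aA_a^{s-1}\,A_a^{-i}B_a.
\end{align*}
By \eqref{eq:g0}, $x=c$ for $i<t$ and $y=a$ for $i>s$. So the last term of \eqref{eq:identity} vanishes unless $t=i=s$, in which case it equals $\Delta$. Multiplying \eqref{eq:identity} by $b^2(i)$ and summing over $i$ gives
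\[
k(t,s)=C_cA_c^{t-1}\beta(s)-C_aA_a^{s-1}\alpha(t)+\Delta\,b^2(t)\,\delta_{t,s}.
\]
This is \eqref{eq:main} with
\[
\mu(t)=\begin{bmatrix}(C_cA_c^{t-1})^T\\ \alpha(t)\end{bmatrix},\qquad
\nu(s)=\begin{bmatrix}\beta(s)\\ -(C_aA_a^{s-1})^T\end{bmatrix}. \tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{co:converse}}

Sufficiency is part of Theorem \ref{th:main}. For necessity, suppose that $k(t,s)=\tilde\mu(t)^T\tilde\nu(s)$ for all $t\ge s$, with $\tilde\mu,\tilde\nu:\Z\to\R^m$. Choose $N=m+p+1$ times $t_1<\dots<t_N$ at which $b$ is nonzero, and form the $N\times N$ matrix with entries
\[
E_{jl}=\tilde\mu(t_j)^T\tilde\nu(t_l)-\mu(t_j)^T\nu(t_l).
\]
Its rank is at most $m+p$, so it is singular. By \eqref{eq:main}, it is upper triangular with diagonal entries $\Delta\,b^2(t_j)$. Hence $\Delta=0$. \hfill$\square$

\subsection{Proof of Corollary \ref{co:singular}}

A real change of state coordinates leaves $g_0$ unchanged and brings $A_c$ to the form $\operatorname{diag}(\tilde A_c,J)$, where $\tilde A_c$ is non-singular of size $p_c-p_0$ and $J^r=0$. Let $\tilde B_c,\tilde C_c$ be the blocks of $B_c,C_c$ that correspond to $\tilde A_c$. In Appendix \ref{ap:main}, keep $g_0$ and replace $A_c,B_c,C_c$ elsewhere by $\tilde A_c,\tilde B_c,\tilde C_c$. Thus $g_c(t)=\tilde C_c\tilde A_c^{t-1}\tilde B_c$, read as zero if $p_0=p_c$, and $g_0(t)=g_c(t)$ for $t>r$.

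The series for $\beta(s)$ converges as before. So does the series for $\alpha(t)$, whose terms now vanish for $i<\min\{1,t-r\}$. The last term of \eqref{eq:identity} vanishes unless $t-r\le i\le s$, and there is no such $i$ when $t-s>r$. For these $t$ and $s$, the same summation gives $k(t,s)=\mu(t)^T\nu(s)$, with generators of dimension $p-p_0$. \hfill$\square$

\end{document}
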